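\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\calA{\mathcal{A}}
\def\calK{\mathcal{K}}
\def\calN{\mathcal{N}}
\def\calY{\mathcal{Y}}
\def\pE{\widetilde{\mathbb{E}}}
\def\pP{\widetilde{\Pr}}
\def\one{\mathbf{1}}
\def\cost{\omega}
\def\val{\mathrm{val}}
\def\err{\mathrm{err}}
\def\hsbm{\textnormal{HSBM}}
\def\decode{\textsf{CutDecode}}
\def\resid{\textsf{DPResidual}}
\def\dphier{\textsf{DPHierarchy}}
\newcommand{\nl}[1]{\|#1\|_{1}}
\newcommand{\nc}[1]{\|#1\|_{\square}}
\newcommand{\nm}[1]{\|#1\|_{\mathrm{mix}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}

\title{Cuts Determine the Hierarchy:\\
Differentially-Private Recovery of Ground-Truth Trees\\ with Near-Optimal Error}
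\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate cut values are enough to estimate the cost of a hierarchical
clustering. We ask whether they are enough to recover the hierarchy itself,
that is, the ultrametric similarity matrix of a ground-truth tree on $n$
items. They are. The entrywise $\ell_1$ distance between two ultrametrics is
at most $O(\log n)$ times their distance in cut norm, this factor is optimal,
and a polynomial-time algorithm attains it from an arbitrary cut
approximation. We use this to design a polynomial-time $(\epsilon,\delta)$-edge
private algorithm which, on any input of the form $U+E+F$ with $U$
ultrametric, recovers $U$ to $\ell_1$ error
$O(\nl{E}+\nc{F}\log n)+\tilde O(n/\epsilon)$. The last term is optimal up to
logarithmic factors. As consequences, we privately fit an ultrametric to any
weighted graph with constant ratio and near-linear additive error, and we
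optimize Dasgupta's cost on ground-truth inputs with ratio exactly $1$ and
additive error $\tilde O(n^2/\epsilon)$. We also learn every hierarchical
stochastic block model at the private minimax rate, up to logarithmic factors,
with no assumption on the number, sizes or separation of the blocks.
\end{abstract}

\section{Introduction}

A dendrogram consists of a tree over a set of items and a similarity level for
each merge. Together these specify an \emph{ultrametric} matrix, whose entry
for two items is the level at which they merge. Such matrices are the standard
model of data with a true hierarchy. They are the ground-truth inputs of
hierarchical clustering~\citep{CKMM19}, the parameters of hierarchical random
graphs~\citep{CMN08,CKM17}, and the objects fitted in numerical
taxonomy~\citep{AC11}.

When the similarities are sensitive, the hierarchy should be released with
\emph{differential privacy (DP)}. \citet{IEMCM23} gave the first private
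approximation algorithms for the cost function of \citet{Das16}, by two
separate methods. For arbitrary graphs, they cluster a synthetic graph whose
cuts approximate those of the input. This controls the cost of the output but
says nothing about an underlying hierarchy. For the \emph{hierarchical
stochastic block model (HSBM)}, they recover the ground-truth tree itself,
after first recovering its blocks exactly. This needs a known number of blocks,
all of size at least $n^{3/4}$, edge probabilities at least $\log n/\sqrt n$, a
spectral gap, and separation between blocks.

In this work, we ask whether the first method can reach the goal of the second.
\begin{center}
\emph{Can a ground-truth tree be read off from approximate cuts, without
identifying any blocks?}
\end{center}
Cuts say little about the entries of a general matrix. A random sign matrix has
$\ell_1$ norm about $n^2$, while all its cuts have value $O(n^{1.5})$. We show
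that for ultrametrics this gap of $\sqrt n$ shrinks to exactly $\Theta(\log n)$,
and that this leads to nearly optimal private algorithms.

\paragraph{Main contributions}
First, Section~\ref{sec:lb} identifies two limits. Passing from cuts to entries
must lose a factor $\Omega(\log n)$, even without privacy. Privacy must cost
$\Omega(n/\epsilon)$ in $\ell_1$ error, even on exactly ultrametric inputs.

Second, Section~\ref{sec:decode} matches the first limit. Given any matrix
within cut distance $\Delta$ of an ultrametric, we recover that ultrametric to
$\ell_1$ error $O(\Delta\log n)$ in polynomial time. The perturbation may be
adversarial, and its $\ell_1$ norm may be far larger than $\Delta$. This is our
main technical result.

Third, Section~\ref{sec:private} matches the second limit up to logarithmic
factors. We give a polynomial-time private algorithm whose error due to privacy
is $\tilde O(n/\epsilon)$, however large the weights are. Adding noise to every
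entry and then fitting an ultrametric guarantees only $O(n^2/\epsilon)$.
General-purpose cut release does not suffice either, since its purely additive
error is of order $n^{1.5}$ in the worst case~\citep{EKKL20}. On ground-truth
inputs our tree has optimal Dasgupta cost up to an additive
$\tilde O(n^2/\epsilon)$. The best previous polynomial-time guarantee with this
additive error, which covers all graphs, loses a factor
$O(\sqrt{\log n})$~\citep{EKK26}.

Finally, Section~\ref{sec:hsbm} shows that the same algorithm learns every HSBM
with $m$ expected edges to $\ell_1$ error $\tilde O(\sqrt{mn}+n/\epsilon)$. Up
to logarithmic factors this is the minimax rate, whenever it is below the
trivial bound $m$. The algorithm also tolerates adversarial edits to the graph.

Our results are theoretical. The running times are polynomials of high degree,
and we report no experiments.

\section{Related Work}

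\paragraph{Private hierarchical clustering}
\citet{XCT14} fit hierarchical random graphs privately by MCMC, with no
polynomial bound on the running time. For Dasgupta's cost, \citet{IEMCM23} prove
an $\Omega(n^2/\epsilon)$ additive lower bound, nearly match it in exponential
time, and obtain $\tilde O(n^{2.5}/\epsilon)$ with ratio $O(\sqrt{\log n})$ in
polynomial time. \citet{DGUWZ25} treat graphs with public topology, and
\citet{IPR26} prove lower bounds by reconstruction attacks.

\paragraph{Private cut release}
\citet{EKKL20} release all cuts by mirror descent, obtaining private gradients as
Gaussian samples from a semidefinite program with a log-determinant
regularizer. After progress by \citet{ACD25} and \citet{FLP26},
\citet{EKK26} reached relative error $\gamma$ and additive error
$\tilde O(n/(\gamma\epsilon))$ in polynomial time; see also \citet{LM26}. Our
Lemmas~\ref{lem:resid-priv} and~\ref{lem:resid-util} adapt the mechanism of
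\citet{EKKL20} to inputs outside the set being optimized over. We claim no
novelty for that mechanism.

\paragraph{Fitting ultrametrics}
Improving on \citet{AC11}, \citet{CDKPT21} gave a non-private constant-factor
approximation for $\ell_1$ ultrametric fitting, which we use as a black box. The
$0/1$ case is correlation clustering. There, a constant ratio with near-linear
additive error is achievable privately~\citep{CFL22,EKK26}.
Corollary~\ref{cor:fit} extends this to any number of levels and arbitrary
weights. The correlation clustering algorithm of \citet{EKK26} releases the
difference between the input and a private first estimate. We iterate a step of
this kind with shrinking radii, as is done in private mean
estimation~\citep{BDKU20}.

\paragraph{Cut norm versus $\ell_1$ norm}
For matrices with $k$ blocks, the two norms differ by a factor of at most
$O(\sqrt k)$; see \citet{Jan13}. For monotone kernels, \citet{BJR12} bound the
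$\ell_1$ distance by a fractional power of the cut distance. We know of no
earlier comparison for ultrametrics.

\paragraph{Stochastic block models}
\citet{GV16} introduced the use of the cut norm and Grothendieck's inequality for
recovering flat communities in sparse graphs. \citet{CKM17} recover the tree of an
HSBM under density and separation assumptions. Private algorithms for flat block
models include those of \citet{CCD23}, \citet{CDD24} and \citet{CEK26}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $V$ is a public set of $n$ items, and $n$ is larger than an absolute
constant. The notation $\tilde O$ hides powers of $\log n$ and $\log(1/\delta)$.

\subsection{Hierarchical Clustering}

A \emph{similarity matrix} is a real symmetric $V\times V$ matrix with zero
diagonal. Its entries may be negative. A weighted graph is a nonnegative
similarity matrix $W$. For a binary tree $T$ with leaves $V$, let $u\wedge v$ be
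the least common ancestor of $u,v$, and let $|T[u\wedge v]|$ be the number of
leaves below it. Dasgupta's cost is
\[
\cost_W(T)=\sum_{\{u,v\}}W(u,v)\,|T[u\wedge v]|,\qquad \cost_W^*=\min_T\cost_W(T).
\]
On the unit-weight clique, every binary tree costs $(n^3-n)/3$~\citep{Das16}.

\begin{defn}
A similarity matrix $U$ is an \emph{ultrametric} if
$U(u,v)\ge\min\{U(u,p),U(p,v)\}$ for all distinct $u,v,p$.
\end{defn}

Equivalently, $U(u,v)=f(u\wedge v)$ for some binary tree and some function $f$
that does not decrease from a node to its children. Such a tree \emph{generates}
$U$, and single linkage finds one. Applying a nondecreasing function to the
off-diagonal entries preserves ultrametrics. In comparisons between entries or
with a threshold, we read a diagonal entry as $+\infty$. With this convention,
``$U(u,v)\ge\tau$'' is an equivalence relation for each $\tau$. Also, for $u,v\neq p$,
\begin{equation}\label{eq:isosceles}
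U(u,v)>U(u,p)\quad\Longrightarrow\quad U(v,p)=U(u,p).
\end{equation}

\paragraph{Additional Notation}
We write $M(A,B)=\sum_{u\in A,v\in B}M(u,v)$, and $D(A)=\sum_{u\in A}D(u)$ for a
function $D$ on $V$. The matrix $|M|$ has entries $|M(u,v)|$. The \emph{$\ell_1$
norm} and the \emph{cut norm} are
\[
\nl{M}=\sum_{u,v}|M(u,v)|,\qquad \nc{M}=\max_{a,b\in[-1,1]^V}a^\top Mb.
\]
For similarity matrices, $\nc M$ is within a factor $24$ of
$\max_S|M(S,V\setminus S)|$.\footnote{Write $c(S)=M(S,V\setminus S)$. For
disjoint $A,B$ we have $2M(A,B)=c(A)+c(B)-c(A\cup B)$. For sign vectors $a,b$ and
a uniformly random set $S$, we have
$a^\top Mb=4\,\E\sum_{u\in S,v\notin S}a_ub_vM(u,v)$, and the inner sum consists
of four terms $\pm M(A,B)$.} Let $L=\lceil\log_{3/2}n\rceil$. Our guarantees are
stated in the norm
\[
\nm{M}=\min\{\nl{E}+L\nc{F}\;:\;M=E+F,\ \ E,F\text{ similarity matrices}\}.
\]
It satisfies $\max_{u,v}|M(u,v)|\le\nc M\le\nm M\le\min\{\nl M,L\nc M\}$.

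\begin{fact}[Grothendieck; see \citealp{AN06,Tro09}]\label{fact:groth}
For every similarity matrix $F$ there is $D_F:V\to\R_{\ge0}$ with
$D_F(V)\le2\nc F$ such that, for all vectors $a_u,b_v$ in a Euclidean space,
\[
\Big|\sum_{u,v}F(u,v)\langle a_u,b_v\rangle\Big|\le\frac12\sum_uD_F(u)\big(\|a_u\|^2+\|b_u\|^2\big).
\]
\end{fact}
This is the semidefinite dual of Grothendieck's inequality, whose constant is
below $2$. Since $F$ is symmetric, the row and column weights can be averaged.

\begin{fact}[{\citealp[Theorem 1]{CDKPT21}}]\label{fact:fit}
A deterministic polynomial-time algorithm \textsf{Fit} maps any similarity matrix
$M$ to an ultrametric whose $\ell_1$ distance from $M$ is within an absolute
constant factor of the minimum.
\end{fact}
The cited theorem is stated for positive distances. To apply it, subtract the
off-diagonal entries of $M$ from a number larger than all of them.

\subsection{Differential Privacy}

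Graphs $W,W'$ are \emph{adjacent} if $\sum_{\{u,v\}}|W(u,v)-W'(u,v)|\le1$, that
is, if $\nl{W-W'}\le2$.

\begin{defn}[\citealp{DMNS06}]
An algorithm $\calA$ is \emph{$(\epsilon,\delta)$-edge DP} if
$\Pr[\calA(W)\in S]\le e^\epsilon\Pr[\calA(W')\in S]+\delta$ for all adjacent
$W,W'$ and all events $S$.
\end{defn}

\begin{fact}[\citealp{Mir17}]\label{fact:rdp}
Suppose an algorithm makes $k$ adaptive releases. Suppose that, given the earlier
releases, the laws of each release on adjacent inputs have R\'enyi divergence of
order $\alpha>1$ at most $c$. Then the algorithm is
$\big(kc+\frac{\ln(1/\delta)}{\alpha-1},\delta\big)$-edge DP.
\end{fact}

We use real arithmetic with exact Gaussian and Laplace sampling. Polynomial time
means polynomial in $n$ and the encoding length of the input and parameters. We
write as if convex programs were solved exactly. Appendix~\ref{app:precision}
explains why polynomially many bits of accuracy suffice.

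\section{Lower Bounds}\label{sec:lb}

Our first bound does not involve privacy.

\begin{thm}\label{thm:lb-log}
There are distinct nonnegative ultrametrics $U^+,U^-$ with
\[
\nl{U^+-U^-}\ge\tfrac13\lfloor\log_2n\rfloor\,\nc{U^+-U^-}.
\]
\end{thm}

The matrix $U^+$ is within cut distance $\Delta=\nc{U^+-U^-}$ of both
ultrametrics, and any output is at $\ell_1$ distance $\Omega(\Delta\log n)$ from
one of them. So every method of recovery from cuts loses a logarithmic factor.
The example can be scaled, so no additive term can absorb this loss.

Our second bound gives the price of privacy. For an ultrametric $U$ with entries
in $[0,1]$, let $\hsbm(U)$ be the random graph that contains each pair $\{u,v\}$
independently with probability $U(u,v)$.

\begin{thm}\label{thm:lb-dp}
Let $\delta\le\epsilon\le\frac1{20}$, and let $\calA$ be $(\epsilon,\delta)$-edge DP.
\begin{enumerate}
\item[(a)] If $\calA$ outputs a matrix, some ultrametric graph $W$ has
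$\E\nl{\calA(W)-W}=\Omega(n/\epsilon)$.
\item[(b)] If $\calA$ outputs a tree, some ultrametric graph $W$ has
$\E[\cost_W(\calA(W))]\ge\cost_W^*+\Omega(n^2/\epsilon)$.
\item[(c)] If $\calA$ outputs a matrix and $0<m\le n^2/4$, some model $\hsbm(U)$
with at most $m$ expected edges has
$\E_{W\sim\hsbm(U)}\nl{\calA(W)-U}=\Omega(\min\{m,\sqrt{mn}+n/\epsilon\})$.
\end{enumerate}
\end{thm}

The proof is an Assouad-type argument with two blocks, and appears in
Appendix~\ref{app:lb}.

\subsection{Proof of Theorem~\ref{thm:lb-log}}

Adding isolated vertices changes neither norm, so assume $n=2^h$. Take the
complete binary tree. Say that a pair has \emph{level} $j\in\{1,\dots,h\}$ if its
least common ancestor has $2^j$ leaves. On pairs of level $j$, set
\[
U^\pm(u,v)=2^{-j}\big(3\pm(-1)^j\big).
\]
These values lie in $[2\cdot2^{-j},4\cdot2^{-j}]$, so they do not increase with
$j$, and both matrices are ultrametrics. Their difference on level $j$ is
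$(-1)^j2^{1-j}$. Each vertex is in $2^{j-1}$ pairs of level $j$, so
$\nl{U^+-U^-}=nh$.

Let $\Pi_j$ be the orthogonal projection that averages a vector over each subtree
with $2^j$ leaves. The indicator matrix of level $j$ is
$2^j\Pi_j-2^{j-1}\Pi_{j-1}$. Hence
\[
U^+-U^-=2\sum_{j=1}^h(-1)^j\Pi_j-\sum_{j=1}^h(-1)^j\Pi_{j-1}.
\]
The ranges of the projections are nested, so each alternating sum has eigenvalues
in $\{-1,0,1\}$. The difference therefore has spectral norm at most $3$ and cut
norm at most $3n$. \qed

\section{Recovering a Hierarchy from its Cuts}\label{sec:decode}

In this section, we match Theorem~\ref{thm:lb-log} with a non-private algorithm,
\decode{} (Algorithm~\ref{alg:decode}).

\begin{thm}\label{thm:decode}
There is an absolute constant $C_0\ge1$ such that the following hold.
\begin{enumerate}
\item[(a)] Any two ultrametrics satisfy
$\nl{U-U'}\le C_0\nm{U-U'}\le C_0L\nc{U-U'}$.
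\item[(b)] Given a similarity matrix $M$ and $\theta>0$, $\decode(M,\theta)$ runs
in polynomial time and returns an ultrametric $\hat U$ such that, for every
ultrametric $U$,
\[
\nl{\hat U-U}\le C_0\big(\nm{M-U}+\theta\big).
\]
\end{enumerate}
\end{thm}

Part (b) does not follow from (a) by optimizing over the convex hull of the
ultrametrics. A single weighted edge is an ultrametric, so this hull contains
every graph. Instead, we prove (a) by an argument that looks at five vertices at
a time, and we design a relaxation in which that argument remains valid.

\subsection{The Relaxation}

Fix a \emph{pivot} $p$ in an ultrametric $X$. By \eqref{eq:isosceles}, the
condition $X(u,v)>X(u,p)$ is an equivalence relation on $V\setminus\{p\}$. So a
matrix of small cut norm keeps a small cut norm when it is restricted to the
pairs with $X(u,v)\le X(u,p)$. Our relaxation requires this of $M-X$ for every
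pivot.

Let $\calY\subset\R$ be a finite set of levels. For each $S\subseteq V$ with
$|S|\le5$, the variables include a probability distribution on the ultrametrics
on $S$ with off-diagonal entries in $\calY$. These distributions must agree on
common subsets, as in \citet{SA90}. We write $X$ for the random ultrametric, and
$\pP,\pE$ for probabilities and expectations involving at most five vertices.
These are linear in the variables. For $p\in V$ and $y\in\calY$, define
\begin{align*}
z_{p,y}(u,v)&=\one[X(u,v)\le X(u,p)=y] &&(u\ne p,\ v\ne u),\\
K_{p,y}(u,v)&=\pP[X(u,v)>X(u,p)=y] &&(u\ne p,\ v\ne p).
\end{align*}
The matrix $K_{p,y}$ is symmetric by \eqref{eq:isosceles}, and
$K_{p,y}(u,u)=\pP[X(u,p)=y]$.

The other variables are a nonnegative similarity matrix $e$, nonnegative numbers
$D(u)$ and $D_{p,y}(u)$, and real numbers $H_{p,y}(u,v)$, for $u\ne p$ and
$v\neq u$. The program $\mathrm{SDP}(M,\calY)$ minimizes
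$\val=\nl e+L\cdot D(V)$ subject to the following constraints.
\begin{enumerate}
\item[(C1)] $K_{p,y}\succeq0$ for all $p,y$.
\item[(C2)] For all $p$, $u\ne p$ and $v\ne u$,
\[
\sum_{y}\Big|\pE\big[z_{p,y}(u,v)\,(M(u,v)-X(u,v))\big]-H_{p,y}(u,v)\Big|\le e(u,v).
\]
\item[(C3)] For all $p$ and $u\ne p$, $\sum_yD_{p,y}(u)=D(u)$. For all $p$ and
all real numbers $a_{u,y},b_v$,
\[
\sum_{u,y,v}a_{u,y}b_vH_{p,y}(u,v)\le\frac12\sum_{u,y}D_{p,y}(u)a_{u,y}^2+\frac12\sum_vD(v)b_v^2.
\]
\item[(C4)] $\sum_{u\ne v}\big(\pE X(u,v)-M(u,v)\big)\le\nl e+D(V)$.
\end{enumerate}
The inequality in (C3) says that one matrix per pivot is positive semidefinite.
So this is a semidefinite program of size polynomial in $n$ and $|\calY|$.

\begin{algorithm}
\caption{\decode{}, recovery of an ultrametric from a cut approximation.}\label{alg:decode}
\begin{algorithmic}
\STATE \textbf{Input:} Similarity matrix $M$, accuracy $\theta>0$.
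\STATE \textbf{Output:} Ultrametric $\hat U$.
\STATE $\Delta_j\gets2^j\theta$ for $j=0,\dots,J$, where $J\geq 0$ is least with $\Delta_J\ge\nl M$.
\STATE $\calY\gets\bigcup_{j}\{\text{multiples of }\Delta_j/n^2\text{ within }2\Delta_j\text{ of some entry of }M\}$.
\STATE Solve $\mathrm{SDP}(M,\calY)$, and set $\bar X(u,v)\gets\pE X(u,v)$ for $u\ne v$.
\RETURN $\textsf{Fit}(\bar X)$.
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:decode} follows from two lemmas.

\begin{lem}[Completeness]\label{lem:complete}
Let $U$ be an ultrametric with off-diagonal entries in $\calY$. Then
$\mathrm{SDP}(M,\calY)$ has a feasible solution in which $X=U$ with probability
one and $\val\le4\nm{M-U}$.
\end{lem}

\begin{lem}[Soundness]\label{lem:sound}
For every feasible solution and every ultrametric $U$,
\[
\sum_{u\ne v}\pE\,|X(u,v)-U(u,v)|=O\big(\val+\nm{M-U}\big).
\]
\end{lem}

We prove soundness here. Completeness and the deduction of
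Theorem~\ref{thm:decode} are in Appendix~\ref{app:decode}.

\subsection{Proof of Lemma~\ref{lem:sound}}

Let $\eta=\nm{M-U}$, and write $M=U+E+F$ with $\nl E+L\nc F=\eta$. Let $D_F$ be
given by Fact~\ref{fact:groth}. We say that $u$ and $v$ are \emph{separated} at
level $\tau$ if $X(u,v)<\tau$. For disjoint nonempty sets $A,B$, define
\begin{align*}
i_\tau(A,B)&=\frac{1}{|A||B|^2}\sum_{u\in A}\sum_{v,p\in B}
\one\Big[\tau\le\min_{v'\in B}U(u,v')\Big]\;\pP\big[X(u,v)<\tau,\ X(u,p)<\tau\big],\\
I(A,B)&=|A||B|\int_{\R}i_\tau(A,B)\,d\tau,\\
\err(A,B)&=e(A,B)+|E|(A,B)+D(A\cup B)+D_F(A\cup B).
\end{align*}
Thus $I(A,B)$ measures one kind of mistake: a vertex of $A$, which $U$ joins to
all of $B$, is separated from \emph{two} random vertices of $B$. We first show that
cuts detect these mistakes.

\begin{lem}\label{lem:rect}
$I(A,B)\le2\,\err(A,B)$.
\end{lem}
\begin{proof}
For $u\in A$, let $x_u=\min_{v\in B}U(u,v)$. For a pivot $p\in B$, define
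\begin{align*}
z_p(u,v)&=\sum_{y<x_u}z_{p,y}(u,v)=\one[X(u,v)\le X(u,p)<x_u],\\
s_p&=\sum_{u\in A,v\in B}\pE\big[z_p(u,v)\,(U(u,v)-X(u,v))\big].
\end{align*}
When $z_p(u,v)=1$, we have $U(u,v)-X(u,v)\ge x_u-X(u,p)$. Hence
\[
s_p\ge\sum_{u\in A,v\in B}\int_{-\infty}^{x_u}\pP[X(u,v)\le X(u,p)<\tau]\,d\tau.
\]
If $u$ is separated from both $v$ and $p$, then this event holds either as
written or with $v$ and $p$ exchanged. So the average of $s_p$ over $p\in B$ is
at least $\frac12I(A,B)$.

It remains to show that $s_p\le\err(A,B)$. Write $U-X=(M-X)-E-F$. By (C2), and by
(C3) with $a_{u,y}=\one[u\in A,\,y<x_u]$ and $b_v=\one[v\in B]$, the term $M-X$
contributes at most $e(A,B)+\frac12D(A\cup B)$. The term $E$ contributes at most
$|E|(A,B)$.

For the term $F$, use (C1) to write $K_{p,y}(u,v)=\langle q_{u,y},q_{v,y}\rangle$,
with the vectors for different $y$ in orthogonal subspaces. Set $q_{p,y}=0$. For
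$u\in A$ and $v\in B$, let $a_u=\sum_{y<x_u}q_{u,y}$ and $b_v=\sum_yq_{v,y}$. Then
$\|a_u\|^2=\pP[X(u,p)<x_u]\le1$, $\|b_v\|\le1$, and
\[
\pE\,z_p(u,v)=\|a_u\|^2\cdot1-\langle a_u,b_v\rangle.
\]
Each of the two terms is an inner product of vectors of norm at most $1$, indexed
by $A$ and $B$. Two applications of Fact~\ref{fact:groth} show that $F$
contributes at most $D_F(A\cup B)$.
\end{proof}

Next, we show that inside a cluster of $U$, these mistakes account for all
separated pairs. Let $d_\tau(u,v)=\pP[X(u,v)<\tau]$, so that $d_\tau(u,u)=0$.

\begin{lem}\label{lem:five}
Let $(A',B')$ partition $A$ into nonempty sets, and suppose $U(u,u')\ge\tau$ for
all distinct $u,u'\in A$. Then
\[
\frac1{|A|^2}\sum_{u,p\in A}d_\tau(u,p)\le6\,i_\tau(A',B')+3\,i_\tau(B',A').
\]
\end{lem}
\begin{proof}
Draw $u_1,u_2\in A'$ and $v_1,v_2,v_3\in B'$ independently and uniformly, and
then draw $X$ from the distribution on these vertices. Call the outcome
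\emph{bad} if one of the five draws is separated at level $\tau$ from two draws on
the other side. There are six such events centered at some $u_i$, each of
probability $i_\tau(A',B')$. There are three centered at some $v_j$, each of
probability $i_\tau(B',A')$.

If the outcome is not bad, the separated pairs $(u_i,v_j)$ form a matching in
$K_{2,3}$. Removing a matching leaves $K_{2,3}$ connected. By transitivity, no two
of the five draws are separated. Applying this to $(u_1,u_2)$, $(u_1,v_1)$ and
$(v_1,v_2)$ bounds the average of $d_\tau$ on each of $A'\times A'$,
$A'\times B'$ and $B'\times B'$ by the probability of a bad outcome.
\end{proof}

We now decompose $U$ using the balanced cut of a tree, the device behind the lower
bound of \citet{IEMCM23}. For $S\subseteq V$ with $|S|\ge2$, take a binary tree
that generates $U$ on $S$. Descend from the root into the larger child until the
current node has at most $2|S|/3$ leaves. Let $A$ be these leaves, and let
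$B=S\setminus A$. We call $(A,B)$ the \emph{split} of $S$. It has two properties:
\begin{itemize}
\item Both $|A|$ and $|B|$ lie in $[|S|/3,\,2|S|/3]$.
\item For each $v\in B$, the entry $U(u,v)$ has the same value $x_v$ for all
$u\in A$, and $U(u,u')\ge x_v$ for all distinct $u,u'\in A$.
\end{itemize}
Split $V$, and recurse on both sides. Every pair of vertices crosses exactly one
split, and every vertex takes part in at most $L$ splits. Therefore
\begin{equation}\label{eq:sum-err}
\sum_{\text{splits }(A,B)}\err(A,B)\le\nl e+\nl E+L\big(D(V)+D_F(V)\big)\le\val+2\eta.
\end{equation}
This is the only place where a logarithm is lost, and it does not multiply $\nl E$.

For a split $(A,B)$, let
\[
\psi(A,B)=\sum_{u\in A,v\in B}\pE\,(U(u,v)-X(u,v))_+=\sum_{u\in A,v\in B}\int_{-\infty}^{x_v}d_\tau(u,v)\,d\tau.
\]
If $v$ is separated from $u$, then any $p$ is separated from one of them. Thus
\[
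d_\tau(u,v)\le\pP[X(v,u)<\tau,\ X(v,p)<\tau]+d_\tau(u,p).
\]
Average this over $p\in A$. The first term contributes exactly $I(B,A)$ to
$\psi(A,B)$. The second term vanishes if $|A|=1$. Otherwise, let $(A',B')$ be the
split of $A$. Lemma~\ref{lem:five} applies whenever $\tau\le x_v$, so the second
term contributes at most
\[
\frac{|A||B|}{|A'||B'|}\big(6I(A',B')+3I(B',A')\big).
\]
The fraction is at most $9$, because $|B|\le2|A|$ and $|A'||B'|\ge\frac29|A|^2$.
Since $\err$ is symmetric, Lemma~\ref{lem:rect} gives
\[
\psi(A,B)\le2\,\err(A,B)+162\,\err(A',B'),
\]
where the last term is absent if $|A|=1$. Each split occurs as $(A',B')$ at most
once. By \eqref{eq:sum-err}, $\sum\psi(A,B)\le164(\val+2\eta)$.

Finally, $|X-U|=2(U-X)_++(X-M)+(M-U)$ entrywise. Summing over ordered pairs and
using (C4),
\[
\sum_{u\ne v}\pE\,|X(u,v)-U(u,v)|\le4\cdot164(\val+2\eta)+\val+\eta. \qed
\]

\section{Algorithms for Private Recovery of Hierarchies}\label{sec:private}

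In this section, we design a private algorithm that accepts any input graph. Let
$0<\epsilon\le1$ and $0<\delta\le\frac13$, and write
\[
\xi=\frac{n}{\epsilon}\log^4n\,\log\frac1\delta .
\]

Suppose we hold a public ultrametric $\hat U$ within $\ell_1$ distance $\beta$ of
the target. The difference can be learned privately to cut error about
$\gamma\beta+\tilde O(n/(\gamma\epsilon))$. \decode{} turns this cut error back
into $\ell_1$ error, losing a factor $O(\log n)$. If $\gamma$ is a small multiple
of $1/\log n$, the distance has been halved. We repeat this $O(\log n)$ times.

The parameters are
\begin{gather*}
\gamma=\frac1{8C_0L},\qquad Q=\lceil C_1\gamma^{-2}\ln^3n\rceil,\qquad r=\lceil\log_2(2C_0(n+1))\rceil,\\
\lambda=\frac{40}\epsilon\Big(\sqrt{rQ\ln\tfrac1\delta}+\ln\tfrac1\delta\Big),\qquad\theta=Ln\lambda,
\end{gather*}
where $C_1$ is a large absolute constant. Since $rQ=O(\log^6n)$, we have
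$\theta=O(\xi)$.

\subsection{Approximating a Residual in Cut Norm}

For a $2n\times2n$ matrix $Z$, let $Z^{12}$ be its upper right $n\times n$ block.
Following \citet{EKKL20}, we smooth the cut norm by defining
\[
\phi(R)=\max\big\{\langle R,Z^{12}\rangle+\lambda\ln\det Z\;:\;Z\succ0,\ \operatorname{diag}(Z)=\one\big\}.
\]
The objective is strictly concave and tends to $-\infty$ as $Z$ becomes singular,
so there is a unique maximizer $Z(R)$. Let $\calK_\beta$ be the set of similarity
matrices of $\ell_1$ norm at most $\beta$. It is a polytope with $n(n-1)$
vertices. \resid{} (Algorithm~\ref{alg:resid}) minimizes $\phi(R-N)$ over
$N\in\calK_\beta$, by running Hedge~\citep{FS97} with these vertices as experts.

\begin{algorithm}
\caption{\resid{}, private approximation in cut norm over an $\ell_1$ ball.}\label{alg:resid}
\begin{algorithmic}
\STATE \textbf{Input:} Private similarity matrix $R$, public radius $\beta$.
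\STATE \textbf{Output:} Matrix in $\calK_\beta$.
\FOR{$t=1$ to $Q$}
\STATE $N_t\gets$ the current convex combination of vertices of $\calK_\beta$ held by Hedge.
\STATE Draw $(g,g')\sim\calN(0,Z(R-N_t))$, where $g,g'\in\R^n$.
\STATE Clip each coordinate to $[-2\sqrt{\ln n},2\sqrt{\ln n}]$, obtaining $\bar g,\bar g'$.
\STATE $\Gamma_t\gets\bar g\,\bar g'^\top$. Give each vertex $N$ the gain $\langle\Gamma_t,N\rangle$.
\ENDFOR
\RETURN $\frac1Q\sum_tN_t$.
\end{algorithmic}
\end{algorithm}

The next two lemmas are proved in Appendix~\ref{app:private}. In the second, $R$
need not lie in $\calK_\beta$. This matters for random graphs, whose sampling
noise is large in $\ell_1$ norm.

\begin{lem}\label{lem:resid-priv}
If $\nl{R-R'}\le2$ and $1<\alpha\le\lambda/8$, then the R\'enyi divergence of
order $\alpha$ between $\calN(0,Z(R'))$ and $\calN(0,Z(R))$ is at most
$8\alpha/\lambda^2$.
\end{lem}

\begin{lem}\label{lem:resid-util}
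With probability at least $1-n^{-4}$, the output $\bar N$ of $\resid(R,\beta)$ satisfies
\[
\nc{R-\bar N}\le4\min_{N\in\calK_\beta}\nc{R-N}+\gamma\beta+3n\lambda.
\]
\end{lem}

\subsection{Polynomial-Time Algorithm}

\dphier{} appears as Algorithm~\ref{alg:main}. It does not know how far the input
is from an ultrametric, so it cannot tell when halving stops working. It
therefore rejects any step that is long compared with the current radius. This
limits the damage done by the later rounds.

\begin{algorithm}
\caption{\dphier{}, private recovery of a ground-truth tree.}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} Weighted graph $W$, privacy parameters $\epsilon,\delta$.
\STATE \textbf{Output:} Ultrametric $\hat U$ and tree $\hat T$.
\STATE $M_0\gets W$ with independent $\mathrm{Lap}(2/\epsilon)$ noise added to each unordered pair.
\STATE $\hat U_0\gets\decode(M_0,\theta)$; \ $\beta_i\gets2^{r-i}\theta$ for $i=0,\dots,r$.
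\FOR{$i=0$ to $r-1$}
\STATE $M_{i+1}\gets\hat U_i+\resid(W-\hat U_i,\,2\beta_i)$.
\STATE $U'\gets\decode(M_{i+1},\theta)$.
\STATE $\hat U_{i+1}\gets U'$ if $\nl{U'-\hat U_i}\le2\beta_i$, and $\hat U_{i+1}\gets\hat U_i$ otherwise.
\ENDFOR
\RETURN $\hat U=\hat U_r$ and a binary tree $\hat T$ that generates it.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Privacy]\label{thm:priv}
\dphier{} runs in polynomial time and is $(\epsilon,\delta)$-edge DP on all inputs.
\end{thm}
\begin{proof}
The algorithm solves polylogarithmically many convex programs of polynomial size.
Its output is a function of $M_0$ and of $rQ$ Gaussian vectors. The matrix $M_0$
is $\frac\epsilon2$-DP by the Laplace mechanism.

Given the earlier releases, each Gaussian has covariance $Z(W-P)$ for a public
matrix $P$. Take $\alpha=1+\frac4\epsilon\ln\frac1\delta$, so that
$\alpha\le\frac5\epsilon\ln\frac1\delta\le\lambda/8$. By
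Lemma~\ref{lem:resid-priv} and Fact~\ref{fact:rdp}, the Gaussians together are
$(\epsilon',\delta)$-DP with
$\epsilon'=8\alpha rQ/\lambda^2+\frac\epsilon4\le\frac\epsilon2$. Composition
finishes the proof.
\end{proof}

\begin{thm}[Utility]\label{thm:util}
For every graph $W$, with probability at least $1-\frac1n$, the output of
\dphier{} satisfies
\[
\nl{\hat U-U}=O\big(\nm{W-U}+\xi\big)
\]
simultaneously for all ultrametrics $U$.
\end{thm}
\begin{proof}
With probability at least $1-\frac1n$, every Laplace variable has magnitude at
most $\frac8\epsilon\ln n$, and all $r$ calls to \resid{} satisfy
Lemma~\ref{lem:resid-util}. Assume this event. Then $\nl{M_0-W}\le n\theta$.

Fix $U$. Let $\eta=\nm{W-U}$, and write $W=U+E+F$ with $\nl E+L\nc F=\eta$. Set
$\beta^*=20C_0(\eta+\theta)$. By Theorem~\ref{thm:decode} and the choice of $r$,
\begin{equation}\label{eq:start}
\nl{\hat U_0-U}\le C_0(\eta+(n+1)\theta)\le C_0\eta+\beta_0/2.
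\end{equation}

We claim that if $\beta_i\ge\beta^*$ and $\nl{\hat U_i-U}\le\beta_i$, then
$\nl{\hat U_{i+1}-U}\le\beta_{i+1}$. The matrix $N=U+E-\hat U_i$ lies in
$\calK_{2\beta_i}$, and $(W-\hat U_i)-N=F$. So Lemma~\ref{lem:resid-util} gives
$\nc{W-M_{i+1}}\le4\nc F+2\gamma\beta_i+3n\lambda$, and hence
\[
\nm{M_{i+1}-U}\le\eta+L\nc{W-M_{i+1}}\le5\eta+2\gamma L\beta_i+3\theta.
\]
By Theorem~\ref{thm:decode},
$\nl{U'-U}\le C_0(5\eta+4\theta)+\beta_i/4\le\beta_i/2$. In particular
$\nl{U'-\hat U_i}\le2\beta_i$, so the step is accepted. This proves the claim.

Let $j$ be the first index with $\beta_j<\beta^*$. It exists because
$\beta_r=\theta$. If $j=0$, then \eqref{eq:start} gives
$\nl{\hat U_j-U}\le\beta^*$. If $j>0$, then \eqref{eq:start} gives
$\nl{\hat U_0-U}\le\beta_0$, and the claim yields
$\nl{\hat U_j-U}\le\beta_j<\beta^*$. The remaining rounds move the estimate by at
most $\sum_{i\ge j}2\beta_i\le4\beta^*$. Therefore
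$\nl{\hat U-U}\le5\beta^*=O(\eta+\xi)$.
\end{proof}

By Theorems~\ref{thm:lb-log} and~\ref{thm:lb-dp}(a), the factor $L$ in the mixed
norm is optimal up to a constant, and $\xi$ is optimal up to logarithmic factors.
Taking $U$ to be a best $\ell_1$ fit of $W$ gives private ultrametric fitting.

\begin{coro}\label{cor:fit}
For every graph $W$, with probability at least $1-\frac1n$,
\[
\nl{\hat U-W}\le O(1)\cdot\min_{U\text{ ultrametric}}\nl{U-W}+O(\xi).
\]
\end{coro}

We also obtain a guarantee for Dasgupta's cost with no multiplicative loss. The
proof is in Appendix~\ref{app:cost}.

\begin{coro}\label{cor:cost}
For every graph $W$, with probability at least $1-\frac1n$, for all ultrametrics $U$,
\[
\cost_W(\hat T)\le\cost_W^*+O\big(n\nm{W-U}+n\xi\big).
\]
\end{coro}

If $W$ is itself an ultrametric, the excess cost is $\tilde O(n^2/\epsilon)$,
which nearly matches Theorem~\ref{thm:lb-dp}(b). On these inputs we thus recover
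in polynomial time, up to logarithmic factors and with $\delta>0$, the guarantee
that \citet{IEMCM23} obtain from the exponential mechanism.

\section{Private Recovery in the Stochastic Block Model}\label{sec:hsbm}

In the HSBM of \citet{CKM17} and \citet{IEMCM23}, the vertices are divided into
blocks, which are the leaves of a tree. The probability of an edge is a function of
the least common ancestor of its endpoints' blocks, and it increases down the
tree. The matrix of edge probabilities is therefore an ultrametric $U$, and the
model is $\hsbm(U)$. We allow any such $U$, so there may be as many as $n$ blocks.
The proofs for this section appear in Appendix~\ref{app:hsbm}.

\begin{thm}\label{thm:hsbm}
Let $\hsbm(U)$ have $m$ expected edges. Let $W$ be obtained from a sample of this
model by inserting or deleting at most $k$ edges, chosen adversarially. With
probability at least $1-\frac2n$, the output of \dphier{} satisfies
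\[
\nl{\hat U-U}=O\big(\sqrt{mn}\,\log n+k+\xi\big).
\]
\end{thm}

The algorithm is given none of the parameters of the model, and it is not given
$k$. Clipping $\hat U$ to $[0,1]$ yields an HSBM and does not increase the error.
By Theorem~\ref{thm:lb-dp}(c), both $\sqrt{mn}$ and $n/\epsilon$ are necessary.

To compare with exact block recovery, take $k=0$ and let the average degree be
$\omega(\xi/n)$, which for constant $\epsilon$ and $\delta=n^{-O(1)}$ is a
polylogarithmic threshold. Then $\nl{\hat U-U}\le\zeta^2\nl U$ for some
$\zeta=o(1)$. The pairs with $|\hat U(u,v)-U(u,v)|>\zeta U(u,v)$ therefore carry
at most a $\zeta$ fraction of the expected edges. Outside these pairs, $\hat U$ is
a $(1+o(1))$-approximate ground-truth tree in the sense used by \citet{IEMCM23}.
Their guarantee has no exceptional pairs, but it needs the assumptions listed in
the introduction.

Their $1+o(1)$ approximation to Dasgupta's cost also holds without any assumption
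on the blocks, and on sparser graphs.

\begin{coro}\label{cor:hsbm-cost}
Let $W\sim\hsbm(U)$, let $m$ be the expected number of edges, and let $p_{\min}$
be the smallest edge probability. Suppose that $n^2p_{\min}/\xi\to\infty$, and that either
\[
\text{(i)}\ \ p_{\min}\,n^{2/3}/\log^{4/3}n\to\infty,\qquad\text{or}\qquad\text{(ii)}\ \ m=O(n^2p_{\min}).
\]
Then $\cost_W(\hat T)\le(1+o(1))\,\cost_W^*$ with probability at least $1-\frac2n$.
\end{coro}

\section{Conclusion}

The cuts of an ultrametric determine its entries up to a factor $\Theta(\log n)$,
and the entries can be recovered from the cuts in polynomial time. As a result, a
ground-truth tree can be released privately with near-linear error, without first
recovering its blocks. Three questions remain open: whether the same error is
possible in polynomial time with $\delta=0$, what the right power of $\log n$ in
the additive term is, and whether the semidefinite program can be replaced by a
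practical combinatorial algorithm.

\begin{thebibliography}{99}

\bibitem[Aamand et~al.(2025)]{ACD25}
A.~Aamand, J.~Y. Chen, M.~Dalirrooyfard, S.~Mitrovi\'c, Y.~Nevmyvaka, S.~Silwal, and Y.~Xu.
Breaking the $n^{1.5}$ additive error barrier for private and efficient graph sparsification via private expander decomposition. In \emph{ICML}, 2025.

\bibitem[Ailon and Charikar(2011)]{AC11}
N.~Ailon and M.~Charikar. Fitting tree metrics: Hierarchical clustering and phylogeny. \emph{SIAM J. Comput.}, 40(5), 2011.

\bibitem[Alon and Naor(2006)]{AN06}
N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 35(4), 2006.

\bibitem[Biswas et~al.(2020)]{BDKU20}
S.~Biswas, Y.~Dong, G.~Kamath, and J.~Ullman. CoinPress: Practical private mean and covariance estimation. In \emph{NeurIPS}, 2020.

\bibitem[Bollob\'as et~al.(2012)]{BJR12}
B.~Bollob\'as, S.~Janson, and O.~Riordan. Monotone graph limits and quasimonotone graphs. \emph{Internet Mathematics}, 8(3), 2012.

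\bibitem[Chen et~al.(2023)]{CCD23}
H.~Chen, V.~Cohen-Addad, T.~d'Orsi, A.~Epasto, J.~Imola, D.~Steurer, and S.~Tiegel.
Private estimation algorithms for stochastic block models and mixture models. arXiv:2301.04822, 2023.

\bibitem[Chen et~al.(2024)]{CDD24}
H.~Chen, J.~Ding, T.~d'Orsi, Y.~Hua, C.-H. Liu, and D.~Steurer. Private graphon estimation via sum-of-squares. arXiv:2403.12213, 2024.

\bibitem[Clauset et~al.(2008)]{CMN08}
A.~Clauset, C.~Moore, and M.~E.~J. Newman. Hierarchical structure and the prediction of missing links in networks. \emph{Nature}, 453, 2008.

\bibitem[Cohen-Addad et~al.(2017)]{CKM17}
V.~Cohen-Addad, V.~Kanade, and F.~Mallmann-Trenn. Hierarchical clustering beyond the worst-case. In \emph{NeurIPS}, 2017.

\bibitem[Cohen-Addad et~al.(2019)]{CKMM19}
V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn, and C.~Mathieu. Hierarchical clustering: Objective functions and algorithms. \emph{J. ACM}, 66(4), 2019.

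\bibitem[Cohen-Addad et~al.(2021)]{CDKPT21}
V.~Cohen-Addad, D.~Das, E.~Kipouridis, N.~Parotsidis, and M.~Thorup.
Fitting distances by tree metrics minimizing the total error within a constant factor. In \emph{FOCS}, 2021. arXiv:2110.02807.

\bibitem[Cohen-Addad et~al.(2022)]{CFL22}
V.~Cohen-Addad, C.~Fan, S.~Lattanzi, S.~Mitrovi\'c, A.~Norouzi-Fard, N.~Parotsidis, and J.~Tarnawski.
Near-optimal correlation clustering with privacy. arXiv:2203.01440, 2022.

\bibitem[Cohen-Addad et~al.(2026)]{CEK26}
V.~Cohen-Addad, A.~Epasto, H.~Kaplan, H.~Koml\'os, and S.~Lattanzi. An efficient private algorithm for community detection. arXiv:2606.14540, 2026.

\bibitem[Dasgupta(2016)]{Das16}
S.~Dasgupta. A cost function for similarity-based hierarchical clustering. In \emph{STOC}, 2016.

\bibitem[Deng et~al.(2025)]{DGUWZ25}
C.~Deng, J.~Gao, J.~Upadhyay, C.~Wang, and S.~Zhou. On the price of differential privacy for hierarchical clustering. arXiv:2504.15580, 2025.

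\bibitem[Dwork et~al.(2006)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Eli\'a\v{s} et~al.(2020)]{EKKL20}
M.~Eli\'a\v{s}, M.~Kapralov, J.~Kulkarni, and Y.~T. Lee. Differentially private release of synthetic graphs. In \emph{SODA}, 2020.

\bibitem[Eli\'a\v{s} et~al.(2026)]{EKK26}
M.~Eli\'a\v{s}, G.~Kamath, J.~Kulkarni, G.~Z. Li, J.~Liu, S.~Mahabadi, P.~Peng, J.~Tarnawski, H.~Xu, and Z.~Zou.
Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.

\bibitem[Fan et~al.(2026)]{FLP26}
C.~Fan, J.~Liu, P.~Peng, H.~Xu, and Z.~Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846, 2026.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55(1), 1997.

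\bibitem[Gu\'edon and Vershynin(2016)]{GV16}
O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 165, 2016.

\bibitem[Imola et~al.(2023)]{IEMCM23}
J.~Imola, A.~Epasto, M.~Mahdian, V.~Cohen-Addad, and V.~Mirrokni.
Differentially-private hierarchical clustering with provable approximation guarantees. In \emph{ICML}, 2023. arXiv:2302.00037.

\bibitem[Imola et~al.(2026)]{IPR26}
J.~Imola, R.~Pagh, and L.~Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.

\bibitem[Janson(2013)]{Jan13}
S.~Janson. \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}. NYJM Monographs 4, 2013.

\bibitem[Liu and Meng(2026)]{LM26}
C.~Liu and B.~Meng. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.

\bibitem[Mironov(2017)]{Mir17}
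I.~Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.

\bibitem[Sherali and Adams(1990)]{SA90}
H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 3(3), 1990.

\bibitem[Tropp(2009)]{Tro09}
J.~A. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. In \emph{SODA}, 2009.

\bibitem[Wang and Wang(2018)]{WW18}
D.~Wang and Y.~Wang. An improved cost function for hierarchical cluster trees. arXiv:1812.02715, 2018.

\bibitem[Xiao et~al.(2014)]{XCT14}
Q.~Xiao, R.~Chen, and K.-L. Tan. Differentially private network data release via structural inference. In \emph{KDD}, 2014.

\end{thebibliography}

\appendix

\section{Omitted proofs from Section~\ref{sec:lb}}\label{app:lb}

\subsection{Proof of Theorem~\ref{thm:lb-dp}}

For $\sigma\in\{\pm1\}^V$, $q\ge0$ and $t>0$, define the ultrametric
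$U_\sigma(u,v)=q+t\,\one[\sigma_u=\sigma_v]$ for $u\ne v$. In parts (a) and (b)
the input is $U_\sigma$, and in part (c) it is drawn from $\hsbm(U_\sigma)$. Let
$P_\sigma$ be the law of the output, and let $\sigma^u$ be $\sigma$ with
coordinate $u$ flipped. We choose $q$ and $t$ so that
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(P_\sigma,P_{\sigma^u})\le\tfrac12\qquad\text{for all }\sigma,u.
\end{equation}
On adjacent inputs, the output laws are within total variation distance
$e^\epsilon-1+\delta\le3\epsilon$.

For (a) and (b), take $q=0$ and $t=\frac1{10\epsilon n}$. The graphs $U_\sigma$
and $U_{\sigma^u}$ are joined by at most $\frac1{10\epsilon}+1$ steps between
adjacent graphs. The distance in \eqref{eq:tv} is thus at most
$0.3+3\epsilon\le\frac12$.

For (c), take $q=m/n^2$ and
$t=\min\{q,\max\{\frac12\sqrt{q/n},\frac1{6\epsilon n}\}\}$. All edge
probabilities lie in $[q,2q]\subseteq[q,\frac12]$, and there are at most $m$
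expected edges. The two models differ on $n-1$ pairs, each contributing at most
$2t^2/q$ to the Kullback--Leibler divergence. By Pinsker's inequality, the
distance in \eqref{eq:tv} is at most $t\sqrt{n/q}$. The two graphs can also be
coupled to differ in at most $nt$ edges in expectation, so the distance is at most
$3\epsilon nt$. One of these two bounds is at most $\frac12$.

Now let $\sigma$ be uniform. Flipping $\sigma_u$ changes the entry $(u,v)$ by $t$.
By \eqref{eq:tv}, the expected errors in this entry under $\sigma$ and $\sigma^u$
sum to at least $t/2$. The expected $\ell_1$ error is therefore at least
$tn(n-1)/4$. This proves (a) and (c).

For (b), we may assume that the output $T$ is binary, since refining a tree does
not increase its cost. Let $s_{uv}=|T[u\wedge v]|\in[0,n]$. By \eqref{eq:tv}, the
conditional means of $s_{uv}$ given $\sigma_u=\sigma_v$ and given
$\sigma_u\ne\sigma_v$ differ by at most $n/2$. Hence
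$\E[\one[\sigma_u=\sigma_v]s_{uv}]\ge\frac12\E s_{uv}-\frac n8$. Since
$\sum_{\{u,v\}}s_{uv}=(n^3-n)/3$, the expected cost is at least
$tn^3(\frac16-\frac1{16}-o(1))$. A tree that separates the two blocks at the root
has expected cost $tn^3(\frac1{12}+o(1))$. The difference is
$tn^3(\frac1{48}-o(1))=\Omega(n^2/\epsilon)$. \qed

\section{Omitted proofs from Section~\ref{sec:decode}}\label{app:decode}

\subsection{Proof of Lemma~\ref{lem:complete}}

Write $M=U+E+F$ with $\nl E+L\nc F=\nm{M-U}$. Let $X=U$ with probability one, and set
\[
e=|E|,\quad D=2D_F,\quad D_{p,y}(u)=D(u)\one[U(u,p)=y],\quad H_{p,y}(u,v)=z_{p,y}(u,v)F(u,v).
\]
Then $\val\le\nl E+4L\nc F\le4\nm{M-U}$. We check the constraints.

Fix $p$. For $u,v\ne p$, write $u\approx v$ if $U(u,v)>U(u,p)$. This relation is
reflexive by our convention on the diagonal. By \eqref{eq:isosceles} it is
symmetric, and related vertices have the same value of $U(\cdot,p)$. It is then
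transitive by the ultrametric inequality. Add $\{p\}$ as one more class.

The matrix $K_{p,y}$ has an all-ones block on each class where $U(\cdot,p)=y$, and
is zero elsewhere. This gives (C1). Next,
\[
z_{p,y}(u,v)=\one[U(u,p)=y]\,\big(1-\one[u\approx v]\big).
\]
This is nonzero for at most one $y$, and $M-X-F=E$. This gives (C2).

For (C3), let $a_u=a_{u,U(u,p)}$ for $u\ne p$, and let $a_p=0$. Assign orthonormal
vectors to the classes, and let $c_u$ be the vector of the class of $u$. The left
side of (C3) equals
\[
\sum_{u,v}F(u,v)a_ub_v-\sum_{u,v}F(u,v)\langle a_uc_u,b_vc_v\rangle.
\]
By Fact~\ref{fact:groth} this is at most $\sum_uD_F(u)(a_u^2+b_u^2)$, which is the
right side. Finally, $\sum_{u\ne v}(U-M)(u,v)\le\nl E+D_F(V)$ by
Fact~\ref{fact:groth} with all $a_u=b_v=1$. This gives (C4). \qed

\subsection{Proof of Theorem~\ref{thm:decode}}

For (a), let $M=U'$ and let $\calY$ be the set of entries of $U'$.
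Lemma~\ref{lem:complete} gives a feasible solution with $X=U'$ and $\val=0$.
Lemma~\ref{lem:sound} then gives $\nl{U-U'}=O(\nm{U-U'})$.

For (b), note that $|\calY|=O(n^4(J+1))$, so the running time is polynomial. Fix
$U$ and let $\eta=\nm{M-U}$. We claim that the optimum of the program is at most
$12\eta+4\theta$. To prove this we may assume $\eta\le\nl M$, since otherwise the
zero matrix is an ultrametric closer to $M$.

Let $j$ be least with $\Delta_j\ge\eta$, so that $\Delta_j\le2\eta+\theta$. Round
the entries of $U$ down to multiples of $\Delta_j/n^2$, obtaining an ultrametric
$U^\circ$ with $\nl{U-U^\circ}\le\Delta_j$. Each entry of $U^\circ$ is within
$\eta+\Delta_j/n^2\le2\Delta_j$ of the corresponding entry of $M$, so it lies in
$\calY$. Since $\nm{M-U^\circ}\le3\eta+\theta$, Lemma~\ref{lem:complete} proves
the claim.

By Lemma~\ref{lem:sound} and Jensen's inequality, $\nl{\bar X-U}=O(\eta+\theta)$.
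By Fact~\ref{fact:fit}, $\nl{\hat U-\bar X}=O(\nl{U-\bar X})$. The triangle
inequality completes the proof. \qed

\section{Omitted proofs from Section~\ref{sec:private}}\label{app:private}

\subsection{Proof of Lemma~\ref{lem:resid-priv}}

Let $Z=Z(R)$ and $Z'=Z(R')$. Let $\mu_1,\dots,\mu_{2n}$ be the eigenvalues of
$S=Z^{-1/2}Z'Z^{-1/2}$, and let $\rho^2=\sum_i(\mu_i-1)^2$. Write
$\bar R=\frac12\left(\begin{smallmatrix}0&R\\R&0\end{smallmatrix}\right)$, so that
$\langle\bar R,Z\rangle=\langle R,Z^{12}\rangle$.

By optimality, $\bar R+\lambda Z^{-1}$ and $\bar R'+\lambda Z'^{-1}$ are diagonal.
The matrix $Z'-Z$ has zero diagonal, so
\[
\langle\bar R'-\bar R,\,Z'-Z\rangle=\lambda\langle Z^{-1}-Z'^{-1},\,Z'-Z\rangle
=\lambda\sum_i\frac{(\mu_i-1)^2}{\mu_i}\ge\frac{\lambda\rho^2}{1+\rho}.
\]
We have $Z'-Z=Z^{1/2}(S-I)Z^{1/2}$, and the columns of $Z^{1/2}$ are unit vectors.
So every entry of $Z'-Z$ has magnitude at most $\rho$, and the left side is at most
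$2\rho$. Since $\lambda\ge4$, this gives $\rho\le4/\lambda$.

Let $t_i=\mu_i-1$, so that $\alpha|t_i|\le\frac12$. After a linear change of
variables, the two Gaussians are products of $\calN(0,1+t_i)$ and of $\calN(0,1)$.
Their R\'enyi divergence is
\[
\sum_i\Big(-\frac12\ln(1+t_i)-\frac{\ln(1-(\alpha-1)t_i)}{2(\alpha-1)}\Big)
\le\sum_i\frac{\alpha t_i^2}2\le\frac{8\alpha}{\lambda^2},
\]
where we used $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$. \qed

\subsection{Proof of Lemma~\ref{lem:resid-util}}

We first compare $\phi$ with the cut norm. Every feasible $Z$ is a Gram matrix of
unit vectors and has $\det Z\le1$. So Fact~\ref{fact:groth} gives
$\phi(R)\le2\nc R$. If $s=(a,b)$ is a sign vector attaining $\nc R$, then
$Z=\frac12(ss^\top+I)$ is feasible and has $\ln\det Z\ge-2n\ln2$. Thus, for every
similarity matrix $R$,
\begin{equation}\label{eq:phi}
\phi(R)\le2\nc R,\qquad\nc R\le2\phi(R)+3n\lambda.
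\end{equation}

Let $N^*$ minimize $\nc{R-N}$ over $\calK_\beta$, and let $Y_t=Z(R-N_t)^{12}$. The
function $\phi$ is a maximum of affine functions, so it is convex, and $Y_t$ is a
subgradient at $R-N_t$. Hence
\begin{equation}\label{eq:convex}
\phi(R-\bar N)-\phi(R-N^*)\le\frac1Q\sum_t\langle Y_t,N^*-N_t\rangle.
\end{equation}
Let $\E_t$ denote expectation given the first $t-1$ steps. We split
$Y_t=\Gamma_t+(\E_t\Gamma_t-\Gamma_t)+(Y_t-\E_t\Gamma_t)$ and bound the three sums.

The entries of $\Gamma_t$ have magnitude at most $4\ln n$, so the gains have
magnitude at most $4\beta\ln n$. Hedge with $k$ experts and gains in $[-c,c]$ has
regret $O(c\sqrt{Q\ln k})$ on every sequence of $Q$ rounds. Therefore
$\sum_t\langle\Gamma_t,N^*-N_t\rangle=O(\beta\sqrt{Q\ln^3n})$.

The second sum is a martingale with increments of magnitude at most
$16\beta\ln n$. By Azuma's inequality, it is at most $O(\beta\sqrt{Q\ln^3n})$ with
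probability at least $1-n^{-4}$.

For the third sum, let $g$ be a standard Gaussian and let $\kappa=2\sqrt{\ln n}$. Then
\[
\E(|g|-\kappa)_+^2\le\int_0^\infty4x\,e^{-(\kappa+x)^2/2}\,dx\le4e^{-\kappa^2/2}=4/n^2.
\]
Since $\E_t[g\,g'^\top]=Y_t$, the Cauchy--Schwarz inequality shows that every entry
of $Y_t-\E_t\Gamma_t$ has magnitude at most $4/n$. The third sum is thus at most
$8\beta Q/n$.

For $C_1$ and $n$ large enough, the right side of \eqref{eq:convex} is at most
$\gamma\beta/2$. The lemma now follows from \eqref{eq:phi}. \qed

\subsection{Proof of Corollary~\ref{cor:cost}}\label{app:cost}

We first show that every similarity matrix $M$ and every tree $T$ satisfy
\begin{equation}\label{eq:cost-cut}
|\cost_M(T)|\le n\nc M.
\end{equation}
For $0\le t<n$, write $u\sim_tv$ if $u=v$ or $|T[u\wedge v]|\le t$. This is an
equivalence relation, and $|T[u\wedge v]|=\sum_{t=0}^{n-1}(1-\one[u\sim_tv])$ for
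$u\ne v$. Give each class an independent random sign, and let $s_u$ be the sign of
the class of $u$. Then $\sum_{u,v}M(u,v)\one[u\sim_tv]=\E[s^\top Ms]$, which has
magnitude at most $\nc M$. The cost sums over unordered pairs, so each $t$
contributes at most $\frac12\cdot2\nc M$. This proves \eqref{eq:cost-cut}.

Next, a generating tree is optimal for its ultrametric~\citep{CKMM19}. The triple
formula of \citet{WW18} shows that this holds even with negative entries. Indeed,
for a binary tree, $\cost_M(T)$ equals $2\sum_{\{u,v\}}M(u,v)$ plus, for each
triple, the entries of the two pairs that $T$ does not merge first. A generating
tree merges first a pair of largest entry in every triple.

Let $T^*$ be optimal for $W$. Then $\cost_{\hat U}(\hat T)\le\cost_{\hat U}(T^*)$,
so \eqref{eq:cost-cut} gives
\[
\cost_W(\hat T)-\cost_W(T^*)\le2n\nc{W-\hat U}\le2n\big(\nm{W-U}+\nl{U-\hat U}\big).
\]
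Theorem~\ref{thm:util} completes the proof. \qed

\subsection{Numerical Accuracy}\label{app:precision}

\decode{} is applied only to released data, so its accuracy does not affect
privacy. The proof of Lemma~\ref{lem:sound} adds up polynomially many constraints,
with coefficients of at most exponential size. A solution that is feasible and
optimal to polynomially many bits therefore adds at most $\theta$ to the error.

In \resid{}, the optimality condition gives
$\operatorname{tr}Z(R)^{-1}=2n+\langle\bar R,Z(R)\rangle/\lambda\le2n+\nl R/\lambda$.
So computing $Z(R)$ to polynomially many bits gives exponentially small relative
error in every direction. This adds a negligible amount to $\rho$ in
Lemma~\ref{lem:resid-priv} and to the bias in Lemma~\ref{lem:resid-util}, and it
changes only the constants.

\section{Omitted proofs from Section~\ref{sec:hsbm}}\label{app:hsbm}

\subsection{Proof of Theorem~\ref{thm:hsbm}}

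Let $W_0\sim\hsbm(U)$ be the graph before the edits. We use the standard
concentration argument for the cut norm, as in \citet{GV16}. For sign vectors
$a,b$, the quantity $a^\top(W_0-U)b$ is a sum over unordered pairs of independent
centered terms. Each has magnitude at most $2$, and their total variance is at
most $4m$. Bernstein's inequality and a union bound over the $4^n$ choices of $a,b$
give
\begin{equation}\label{eq:conc}
\nc{W_0-U}=O(\sqrt{mn}+n)
\end{equation}
with probability at least $1-e^{-n}$. On this event,
\[
\nm{W-U}\le\nl{W-W_0}+L\nc{W_0-U}=O\big(k+(\sqrt{mn}+n)\log n\big).
\]
Since $n\log n=O(\xi)$, the result follows from Theorem~\ref{thm:util}. \qed

\subsection{Proof of Corollary~\ref{cor:hsbm-cost}}

Let $\Lambda=n^{3/2}\sqrt m\,\log n+n\xi$. By Corollary~\ref{cor:cost},
\eqref{eq:conc} and \eqref{eq:cost-cut}, with probability at least $1-\frac2n$,
\[
\cost_W(\hat T)\le\cost_W^*+O(\Lambda)\qquad\text{and}\qquad\cost_W^*\ge\cost_U^*-O(\Lambda).
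\]
It suffices to show that $\Lambda=o(\cost_U^*)$.

Comparing with the clique gives $\cost_U^*\ge p_{\min}(n^3-n)/3$. So
$n\xi=o(\cost_U^*)$ by hypothesis. Under (ii), the first term of $\Lambda$ divided
by $\cost_U^*$ is $O(\log n/\sqrt{np_{\min}})$. This tends to zero, because the
hypothesis implies $np_{\min}/\log^4n\to\infty$.

Under (i), we use a second lower bound. In any tree, at most $m/2$ pairs have
$|T[u\wedge v]|\le m/n$, and each has weight at most $1$ in $U$. The other pairs
have total weight at least $m/2$, so $\cost_U^*\ge m^2/(2n)$. Taking a geometric
mean of the two lower bounds,
\[
\cost_U^*=\Omega\big((n^3p_{\min})^{3/4}(m^2/n)^{1/4}\big)=\Omega\big(n^2p_{\min}^{3/4}\sqrt m\big).
\]
The first term of $\Lambda$ divided by $\cost_U^*$ is therefore
$O(\log n/(\sqrt n\,p_{\min}^{3/4}))$, which tends to zero by (i). \qed

\end{document}
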